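\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hZ}{\widehat{\mathcal{Z}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\reg}{\mathrm{Regret}}

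\title{Logarithmic Regret and Policy Switches in\\ Reinforcement Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Velegkas, Yang and Karbasi proved that optimistic value iteration with online
sub-sampling has polylogarithmic gap-dependent regret and polylogarithmic
switching cost over classes of bounded eluder dimension. We give a short,
self-contained proof for the same algorithm, covering the model-free and the
model-based theorem at once. The accuracy of the sub-sample follows from one
martingale inequality, with no induction over episodes and no case analysis.
The regret and the switching cost are then two integrals of one counting bound.
The proof recovers the switching bound and lowers the horizon factor in the
regret from $H^5$ to $H^4$.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent should lose little reward while it learns,
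and it should seldom have to deploy a new policy. \citet{vyk} showed that both
costs can be polylogarithmic in the number of steps $T$ under general function
approximation, provided that every suboptimal action loses at least
$\gap_{\min}>0$. Their algorithm, built on that of \citet{kong}, keeps a small
weighted sub-sample of its data and plans again only when the sub-sample changes.

The algorithm is short, but its analysis is long. The model-free proof imports
three substantial results of \citet{kong}: the sub-sample is accurate, it is
small, and its bonus ensures optimism. Accuracy is proved by an induction over
episodes, with a case analysis at each scale. The regret is then bounded by
peeling over the size of the gap, repeating the regret analysis on each layer,
and applying a decomposition of \citet{he}. The model-based theorem takes a
second pass through most of this. We therefore ask:

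\begin{center}
\emph{Do both theorems follow from one short argument from first principles?}
\end{center}

We show that they do. The main simplification concerns the sub-sample. Its
sampling probabilities are computed from the sub-sample itself, so earlier
proofs use its accuracy in the past to justify the next sampling step. This is
unnecessary. Accurate or not, the current sub-sampled norm bounds the next
random increment. The sampling error is therefore at most half the true squared
norm plus a small fraction of the regularized sub-sampled one, and rearranging
gives both directions of the approximation.

After that, one pigeonhole bound counts the episodes in which a confidence width
is large. Integrating it bounds the number of switches. Integrating it again,
with the known clipping inequality in place of peeling, bounds the regret. We
prove every lemma that we use. The only tail bounds taken for granted are
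Markov's inequality and its maximal form for nonnegative supermartingales.

\subsection{Related Work}

{\noindent\bf Gap-dependent regret.}
The analysis of \citet{vyk} extends the peeling argument of \citet{he} for
linear models. We use the clipping technique of \citet{sj} instead.
Lemma~\ref{lem:clip} is a minimum-gap variant of their bound, and the idea of
stopping at the first suboptimal action is due to \citet[Proposition~3.3]{dann}.
\citet{foster} use clipping with function approximation in block MDPs.
\citet{zzx} use the same stopping time to get a leading term of order $H^3$ for
a variance-weighted algorithm in linear MDPs.

\smallskip
{\noindent\bf Online importance sampling.}
Up to constants, the statement of Lemma~\ref{lem:sample} is due to \citet{kong}.
The proof presented by \citet{vyk} stops a martingale when either the true or
the sub-sampled norm passes a given level, and relates the two by induction.
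For general adaptive streams, \citet{ks}, extending \citet{jpw}, stop at
geometric levels of the true sum and then use a bootstrapping argument to handle
probabilities computed from the sample. We keep the geometric levels but stop on
the sub-sampled norm alone, which removes the bootstrapping step.

\smallskip
{\noindent\bf General function approximation and rare switching.}
Our counting and least-squares arguments are streamlined forms of those of
\citet{rvr}, which \citet{ayoub} applied to model-based RL. Covering the value
functions by counting sub-samples is an idea of \citet{wsy}, and \citet{kong}
first bounded the sum of the online sensitivities. \citet{xwy} and \citet{zhg}
avoid sub-sampling by deterministic switching rules. They study different
algorithms and prove worst-case regret bounds of order $\sqrt T$.

\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For a finite multiset $\cZ$,
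let $\|g\|_{\cZ}^2=\sum_{z\in\cZ}g(z)^2$. The covering number
$\cN(\cF,\varepsilon)$ is the least size of a subset of $\cF$ that approximates
every member within $\varepsilon$ in the supremum norm. We assume that all
covering numbers below are finite and, as usual, that the algorithm's minimizers
and greedy actions exist and that all functions involved are measurable.

\subsection{Episodic Markov Decision Processes}

An MDP has states $\cS$, actions $\cA$, horizon $H$, transition kernels $P_h$,
deterministic rewards $r_h\in[0,1]$ and an initial state $s_1$. We write
$P_hV(s,a)$ for the integral of $V$ against $P_h(\cdot|s,a)$. The value
functions of a policy $\pi$ are $V_h^\pi$, and the optimal ones are $V_h^*$ and
$Q_h^*$. All of them vanish at $h=H+1$. The agent plays deterministic policies
$\pi^1,\dots,\pi^K$ for $T=KH\ge3$ steps in total, and
\[
\reg(K)=\sum_{k=1}^K\bigl(V_1^*(s_1)-V_1^{\pi^k}(s_1)\bigr),\qquad
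N_{\mathrm{switch}}=\#\{k<K:\pi^{k+1}\ne\pi^k\}.
\]
Let $\gap_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and let $\gap_{\min}$ be the infimum of
the positive gaps. We assume $0<\gap_{\min}\le H$. (If no gap is positive, the
regret is zero.)

\subsection{Model-Free Assumption}

\begin{assumption}\label{as:free}
The agent knows a class $\cF$ of functions $\cS\times\cA\to[0,H+1]$ that
contains $r_h+P_hV$ for every $h\in[H]$ and every $V:\cS\to[0,H]$.
\end{assumption}

In this setting we put $\cX=\cS\times\cA$ and $\cF_h=\cF$. We write
$\cN(\cS\times\cA,\varepsilon)$ for the least size of an $\varepsilon$-cover of
$\cX$ in the pseudometric $\sup_{f\in\cF}|f(z)-f(z')|$.

\subsection{Model-Based Assumption}

\begin{assumption}\label{as:based}
The agent knows the rewards and, for each $h$, a family $\cP_h$ of possibly
signed kernels that contains $P_h$.
\end{assumption}

In this setting $\cX=\cS\times\cA\times\cV$, where $\cV$ is the set of functions
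on $\cS$ bounded by $H$, and
\[
\cF_h=\bigl\{(s,a,V)\mapsto r_h(s,a)+\widetilde PV(s,a):\widetilde P\in\cP_h\bigr\}.
\]
Including the known reward only translates the class used by \citet{vyk}.

\subsection{Complexity Measure: Eluder Dimension}

In both settings let $\cG_h=\{f-f':f,f'\in\cF_h\}$ and
$\cN(\cF,\varepsilon)=\max_h\cN(\cF_h,\varepsilon)$. We use the bound
$|g|\le2H$ for $g\in\cG_h$. It is automatic in the model-free setting and for
probability kernels. For signed kernels it is a normalization, which
\citet{vyk} also use, with $H+1$ in place of $2H$, when they sum the bonuses.

\begin{definition}[\citealp{rvr}]
A point $z$ is \emph{$t$-independent} of a sequence $\cZ$ if some $g\in\cG_h$
has $\|g\|_{\cZ}\le t<|g(z)|$. The \emph{eluder dimension}
$\dim_E(\cF_h,\varepsilon)$ is the greatest length of a sequence in which, for
some $t\ge\varepsilon$, each point is $t$-independent of the earlier ones.
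\end{definition}

We put $d=\max_h\dim_E(\cF_h,1/T)$. In complexity bounds, $d$ and logarithmic
factors are read as at least $1$.

\section{Overview of the Algorithm and Main Results}

We state the algorithm of \citet{vyk} in a notation common to both settings.
Its parameters are a failure probability $\delta\in(0,1)$ and a radius $\beta$.
Put
\[
\rho=\sqrt{\delta/(64T^3)},\qquad L=C_0\log\bigl(T\cN(\cF,\rho)/\delta\bigr),
\]
where $C_0\ge2400$ is an absolute constant. Before episode $k$, the data at step
$h$ are $\cZ_h^k=(z_h^i)_{i<k}$ and the sub-sample is a multiset $\hZ_h^k$,
initially empty. It defines a regularized squared norm on $\cG_h$ and a bonus on
$\cX$:
\[
D_h^k(g)=\min\bigl\{\|g\|_{\hZ_h^k}^2,\,T(H+1)^2\bigr\}+\beta,\qquad
b_h^k(z)=\sup\bigl\{|g(z)|:g\in\cG_h,\ D_h^k(g)\le2\beta\bigr\}.
\]
The two settings differ in three choices.
\begin{center}
\renewcommand{\arraystretch}{1.25}
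\begin{tabular}{l|l|l}
 & model-free & model-based\\\hline
query point $\phi_h^k(s,a)$ & $(s,a)$ & $(s,a,V_{h+1}^k)$\\
target $U_i$ for sample $i$ at $(k,h)$ & $V_{h+1}^k$ & $V_{h+1}^i$\\
rounding $\hat z$ of $z$ & nearest point of a smallest $\rho/16$-cover & $z$
\end{tabular}
\end{center}

\noindent{\bf Algorithm 1.} For $k=1,\dots,K$:
\begin{enumerate}
\item \emph{Plan.} If $k>1$ and $\hZ_h^k=\hZ_h^{k-1}$ for all $h$, keep the
previous $Q$, $V$ and $\pi$. Otherwise set $V_{H+1}^k=0$ and, for
$h=H,\dots,1$, choose
\[
\hat f_h^k\in\arg\min_{f\in\cF_h}\sum_{i<k}
\bigl(f(z_h^i)-r_h(s_h^i,a_h^i)-U_i(s_{h+1}^i)\bigr)^2 .
\]
Let $Q_h^k$ be $(\hat f_h^k+b_h^k)\circ\phi_h^k$ truncated to $[0,H]$, let
$V_h^k=\max_aQ_h^k(\cdot,a)$, and let $\pi_h^k$ be greedy for $Q_h^k$.

\item \emph{Act.} Run $\pi^k$, observe the trajectory, and put
$z_h^k=\phi_h^k(s_h^k,a_h^k)$.

\item \emph{Sample.} For each $h$, compute the \emph{sensitivity}
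$\sigma_h^k=\sup_{g\in\cG_h}g(z_h^k)^2/D_h^k(g)$. Round $\min\{1,L\sigma_h^k\}$
up to the nearest reciprocal of an integer, $p_h^k$, with $p_h^k=0$ if
$\sigma_h^k=0$. Let $w_h^k=1/p_h^k$ with probability $p_h^k$, and $w_h^k=0$
otherwise. Form $\hZ_h^{k+1}$ by adding $w_h^k$ copies of $\hat z_h^k$ to
$\hZ_h^k$.
\end{enumerate}

The truncation at $0$ only keeps the algorithm well defined when estimation
fails. It is never active on the event on which we prove the theorems. The norm
in the model-based bonus is squared, as in the analysis of \citet{vyk}; their
pseudocode omits the square.

\subsection{Model-Free Setting}

\begin{theorem}\label{thm:free}
There is an absolute constant $C$ with the following property. Under
Assumption~\ref{as:free}, if
\[
\beta\ge CH^2dL\log^2T\cdot\log\bigl(T\cN(\cS\times\cA,\rho/16)/\delta\bigr),
\]
then with probability at least $1-\delta$ Algorithm~1 satisfies
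\begin{equation}\label{eq:main}
\reg(K)\le\frac{600\,H^2d\beta}{\gap_{\min}}
\qquad\text{and}\qquad
N_{\mathrm{switch}}\le CHdL\log^2T .
\end{equation}
\end{theorem}

\begin{remark}
This implies Theorem~3.1 of \citet{vyk}. For $T<2^{14}$ their bounds are
trivial. Otherwise $\rho/16\ge\sqrt\delta/T^2\ge\delta/T^2$, so \eqref{eq:main}
gives their switching bound, and the radii in their Theorem~3.1 and Lemma~A.3
are both admissible. The latter is the one their proof uses, and it gives
\[
\reg(K)=O\!\left(\frac{d_{\cF}H^4\log^4T}{\gap_{\min}}\right),\qquad
d_{\cF}=d^2\log\frac{\cN(\cF,\delta/T^2)}{\delta}\,
\log\frac{\cN(\cS\times\cA,\delta/T^2)}{\delta}.
\]
Their bound has $H^5$ in place of $H^4$, an extra term $16H^2\tau/3+2$, and an
extra failure probability $\lceil\log T\rceil e^{-\tau}$.
\end{remark}

\subsection{Model-Based Setting}

\begin{theorem}\label{thm:based}
There is an absolute constant $C$ with the following property. Under
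Assumption~\ref{as:based}, if $\beta\ge CH^2\log(2H\cN(\cF,1/T)/\delta)$, then
Algorithm~1 satisfies \eqref{eq:main} with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
The switching bound is that of Theorem~3.3 of \citet{vyk}. The smallest
admissible radius gives
\[
\reg(K)=O\!\left(\frac{H^4d\log(2H\cN(\cF,1/T)/\delta)}{\gap_{\min}}\right),
\]
which improves on their $O(H^5d^2\log(\cN(\cF,1/T)/\delta)\log T/\gap_{\min})$.
They display a radius with leading term $4H^2\log(2\cN(\cF,1/T)/\delta)$, but
their proof multiplies it by $100$ and rescales $\delta$ for a union bound. We
likewise use a larger absolute constant, and $\delta/H$ in place of $\delta$.
\end{remark}

\section{Proof Sketch of Main Results}

The complete proof is in Appendix~\ref{app}. It is organized around the
\emph{width} at level $\alpha\ge\beta$,
\begin{equation}\label{eq:width}
\omega_h^k(\alpha)=\sup\bigl\{|g(z_h^k)|:g\in\cG_h,\ D_h^k(g)\le\alpha\bigr\}.
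\end{equation}
While $D_h^k(g)\le\alpha$, a random insertion adds at most $\alpha/L$ to the
sub-sampled squared norm of $g$, up to rounding. This alone makes the
sub-sampled and true norms comparable. A pigeonhole argument then shows that
$\omega_h^k(\alpha)>t$ in at most $9d\alpha/t^2$ episodes.

We use this count twice. First, the sensitivity is at most the sum of
$2\omega_h^k(\alpha)^2/\alpha$ over $O(\log T)$ dyadic levels, so there are
$O(dL\log^2T)$ insertions at each step $h$. This bounds the switching cost. It
also bounds the number of possible bonuses, which gives optimism by a union
bound. Second, under optimism only the part of the bonus
$b_h^k(z_h^k)=\omega_h^k(2\beta)$ above $\varepsilon=\gap_{\min}/(4H)$ has to be
paid for. The regret is thus of order
$H\int_\varepsilon^\infty d\beta\,t^{-2}\,\mathrm{d}t=4H^2d\beta/\gap_{\min}$.

\section{Conclusion}

Both theorems of \citet{vyk} follow from one comparison of norms and one count
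of large widths. The two settings differ only in the size of a union bound. We
have not tried to optimize constants, and we do not claim that the factor $H^4$
is optimal.

\appendix

\section{Proof of Theorems~\ref{thm:free} and~\ref{thm:based}}\label{app}

Put $J=\lceil\log_2(T+1)\rceil$ and $S=\lceil61LJd\log T\rceil$. Let
\[
M=\begin{cases}
1+\cN(\cF,1/T)\bigl(1+8T\cN(\cS\times\cA,\rho/16)/\delta\bigr)^S
 &\text{(model-free)},\\
1&\text{(model-based)}.
\end{cases}
\]
We have $S=O(dL\log^2T)$ and $\log\cN(\cF,1/T)\le L$. So, for $C$ large enough,
the hypothesis of either theorem implies
\begin{equation}\label{eq:beta}
\beta\ge512H^2u_*,\qquad\text{where}\quad
u_*=\log\bigl(8HM\cN(\cF,1/T)^2/\delta\bigr)\ge2 .
\end{equation}
This is all that we use about $\beta$.

We begin with a standard form of the inequality of \citet{freedman}; compare
\citet{beyg}.

\begin{lemma}\label{lem:conc}
Let $X_1,X_2,\dots$ be adapted to a filtration, let $\E_i$ denote conditional
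expectation at time $i-1$, and let $R,u>0$. In each case below, with probability
at least $1-2e^{-u}$, the inequality holds for all $n$.
\begin{enumerate}
\item[(a)] If $|X_i|\le R$ and $\E_iX_i=0$, then
$\bigl|\sum_{i\le n}X_i\bigr|\le\frac1R\sum_{i\le n}\E_iX_i^2+Ru$.
\item[(b)] If $0\le X_i\le R$, then
$\bigl|\sum_{i\le n}(X_i-\E_iX_i)\bigr|\le\frac12\sum_{i\le n}\E_iX_i+2Ru$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the bound $e^x\le1+x+x^2$ on $[-1,1]$ shows that, for either sign,
$\exp\sum_{i\le n}(\pm X_i/R-\E_iX_i^2/R^2)$ is a nonnegative supermartingale
starting at $1$. It ever exceeds $e^u$ with probability at most $e^{-u}$. For
(b), apply (a) with $2R$ to $X_i-\E_iX_i$, whose conditional variance is at most
$R\,\E_iX_i$.
\end{proof}

The gap enters only through the next lemma.

\begin{lemma}\label{lem:clip}
Let $Q_h\ge Q_h^*$ be bounded functions, let $\pi$ be greedy for them, and put
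$V_h=\max_aQ_h(\cdot,a)$, $V_{H+1}=0$ and $e_h=Q_h-r_h-P_hV_{h+1}$. With
$\theta=\gap_{\min}/(2H)$,
\[
V_1^*(s_1)-V_1^\pi(s_1)\le2\,\E_\pi\sum_{h=1}^H\bigl(e_h(s_h,a_h)-\theta\bigr)_+ .
\]
\end{lemma}

\begin{proof}
Call the left side $\Delta$, and evaluate $\gap_j$ and $e_j$ along a trajectory
of $\pi$. Telescoping gives
\[
\E_\pi\Bigl[\sum_{j\ge h}\gap_j\Bigm|s_h\Bigr]=(V_h^*-V_h^\pi)(s_h)
\le(V_h-V_h^\pi)(s_h)=\E_\pi\Bigl[\sum_{j\ge h}e_j\Bigm|s_h\Bigr].
\]
Let $\nu$ be the first step with a positive gap, or $H+1$ if there is none. Then
$\Delta\ge\gap_{\min}\Pr(\nu\le H)$. The event $\{\nu=h\}$ is determined by
$s_1,\dots,s_h$, so the Markov property gives
\[
\Delta=\E_\pi\sum_{j\ge\nu}\gap_j\le\E_\pi\sum_{j\ge\nu}e_j
\le\E_\pi\sum_{j=1}^H(e_j-\theta)_++H\theta\Pr(\nu\le H).
\]
The last term is at most $\Delta/2$.
\end{proof}

The following lemma collects what we need about the algorithm. It is proved in
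Appendix~\ref{app:support}. Recall the widths defined in \eqref{eq:width}.

\begin{lemma}\label{lem:good}
With probability at least $1-3\delta/4$, the following hold for every
$h\in[H]$.
\begin{enumerate}
\item[(i)] $\#\{k:\omega_h^k(\alpha)>t\}\le9d\alpha/t^2$ for all
$\alpha\ge\beta$ and $t>0$.
\item[(ii)] $\#\{k:w_h^k>0\}\le S$.
\item[(iii)] $Q_h^*\le Q_h^k\le r_h+P_hV_{h+1}^k+2\,b_h^k\circ\phi_h^k$ for
all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:free} and~\ref{thm:based}]
Let $\varepsilon=\gap_{\min}/(4H)$ and
$Y_k=\sum_h(b_h^k(z_h^k)-\varepsilon)_+\in[0,2H^2]$. Let $\E_k$ condition on
everything before episode $k$. By Lemma~\ref{lem:conc}(b), with probability at
least $1-\delta/4$,
\[
\sum_k\E_kY_k\le2\sum_kY_k+8H^2\log(8/\delta).
\]
Suppose that this and the conclusions of Lemma~\ref{lem:good} hold. The policy
changes only after an insertion, so (ii) gives $N_{\mathrm{switch}}\le HS$.
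Since $b_h^k(z_h^k)=\omega_h^k(2\beta)$, part (i) gives
\[
\sum_kY_k=\sum_h\int_\varepsilon^\infty\#\{k:\omega_h^k(2\beta)>t\}\,\mathrm{d}t
\le\frac{18Hd\beta}{\varepsilon}=\frac{72H^2d\beta}{\gap_{\min}} .
\]
By (iii) and Lemma~\ref{lem:clip}, the regret of episode $k$ is at most
$4\E_kY_k$. Hence
\[
\reg(K)\le\frac{576H^2d\beta}{\gap_{\min}}+32H^2\log(8/\delta).
\]
By \eqref{eq:beta}, the last term is at most $\beta\le H^2d\beta/\gap_{\min}$.
\end{proof}

\subsection{Supporting Lemmas}\label{app:support}

We drop the index $h$ from $z,w,p,\sigma,\omega,D,\cZ$ and $\hZ$ when it is
fixed. Let $\Lambda=\{2\beta,4\beta,\dots,2^J\beta\}$. Since $\beta\ge(H+1)^2$,
every value $D^k(g)$ lies in $[\beta,(T+1)\beta]$. It therefore has a
\emph{level} $\alpha\in\Lambda$ with
\begin{equation}\label{eq:level}
D^k(g)\le\alpha\le2D^k(g).
\end{equation}
The sampling rule ensures that $p^k\le2L\sigma^k$, and that $p^k\ge L\sigma^k$
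whenever $p^k<1$.

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta/4$, we have $\sum_{k,h}w_h^k\le8T/\delta$
and, for all $h$, $k$ and $g\in\cG_h$,
\[
\|g\|_{\hZ_h^k}\le2\|g\|_{\cZ_h^k}+\tfrac12\sqrt\beta,\qquad
\|g\|_{\cZ_h^k}\le2\|g\|_{\hZ_h^k}+\tfrac12\sqrt\beta .
\]
\end{lemma}

\begin{proof}
Each weight has mean at most $1$, so by Markov's inequality the first claim
fails with probability at most $\delta/8$.

Fix $h$, a level $\alpha\in\Lambda$, and a difference $g_0$ of two members of a
smallest $\rho$-cover of $\cF_h$. Put
\[
I_i=\mathbf 1\{p^i<1,\ D^i(g_0)\le\alpha\},\qquad X_i=I_i\,w^i\,g_0(z^i)^2 .
\]
If $I_i=1$, then $p^i\ge L\sigma^i\ge Lg_0(z^i)^2/\alpha$. Thus
$0\le X_i\le\alpha/L$, and the mean of $X_i$ given everything before $w^i$ is
drawn is $I_i\,g_0(z^i)^2$. Apply Lemma~\ref{lem:conc}(b) with
\[
u=\log\bigl(16HJ\cN(\cF,\rho)^2/\delta\bigr)
\le6\log\bigl(T\cN(\cF,\rho)/\delta\bigr)\le L/400 .
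\]
By a union bound, with probability at least $1-\delta/8$, for all $h,\alpha,g_0$
and $k$,
\[
\Bigl|\sum_{i<k}I_i(w^i-1)g_0(z^i)^2\Bigr|
\le\frac12\|g_0\|_{\cZ^k}^2+\frac{\alpha}{200}.
\]
Now take $\alpha$ to be the level of $D^k(g_0)$. Since $D^i(g_0)$ is
nondecreasing in $i$, an indicator $I_i$ with $i<k$ vanishes only if $p^i=1$,
and then $w^i-1=0$. So the indicators can be deleted, and \eqref{eq:level} gives
\begin{equation}\label{eq:self}
\Bigl|\sum_{i<k}w^ig_0(z^i)^2-\|g_0\|_{\cZ^k}^2\Bigr|
\le\frac12\|g_0\|_{\cZ^k}^2+\frac{\|g_0\|_{\hZ^k}^2+\beta}{100}.
\end{equation}

It remains to undo the discretization and rearrange. Given $g\in\cG_h$, choose
$g_0$ as above within $2\rho$ of $g$, and write
\[
x=\|g\|_{\cZ^k},\quad y=\|g\|_{\hZ^k},\quad x_0=\|g_0\|_{\cZ^k},\quad
y_0=\Bigl(\sum_{i<k}w^ig_0(z^i)^2\Bigr)^{1/2}.
\]
Replacing $g$ by $g_0$, or $\hat z^i$ by $z^i$, or both, changes each value by at
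most $3\rho$. It thus changes these norms by at most $3\rho\sqrt{8T/\delta}\le1$.
So $|x-x_0|\le1$, $|y-y_0|\le1$ and $\|g_0\|_{\hZ^k}\le y+1$. With
$\kappa=(y+1+\sqrt\beta)/10$, inequality \eqref{eq:self} gives
$|y_0^2-x_0^2|\le x_0^2/2+\kappa^2$. Hence $y_0\le1.5(x_0+\kappa)$ and
$x_0\le1.5(y_0+\kappa)$. Since $\sqrt\beta\ge10$, it follows that
\[
y\le1.5\,x+0.15\,y+0.42\sqrt\beta,\qquad x\le1.65\,y+0.42\sqrt\beta .
\]
These imply the two stated inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
We argue on the event of Lemma~\ref{lem:sample}. Parts (ii) and (iii) each
exclude one further event, of unconditional probability at most $\delta/4$.

\medskip\noindent\emph{(i) Counting large widths.}
Every $g\in\cG_h$ satisfies $\|g\|_{\cZ^k}^2\le8\|g\|_{\hZ^k}^2+\beta/2$, and
also $\|g\|_{\cZ^k}^2\le4KH^2\le T(H+1)^2$. Hence
$\|g\|_{\cZ^k}^2\le8D^k(g)$.

If $t>2H$, no episode is counted, and if $t<1/T$, the claimed bound exceeds $K$.
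For the remaining $t$ we have $t^2\le\alpha$. Take
$m=\lceil8\alpha/t^2\rceil\le9\alpha/t^2$ empty bins, and go through the
episodes with $\omega^k(\alpha)>t$ in order. For each there is a $g\in\cG_h$
with $|g(z^k)|>t$ and $\|g\|_{\cZ^k}^2\le8\alpha\le mt^2$. The bins are disjoint
subsequences of $\cZ^k$, so $g$ has norm at most $t$ on one of them. Append
$z^k$ to that bin. Every point is then $t$-independent of the earlier points in
its bin, so each bin ends with at most $d$ points.

\medskip\noindent\emph{(ii) Counting insertions.}
By \eqref{eq:level}, $\sigma^k\le2\sum_{\alpha\in\Lambda}\omega^k(\alpha)^2/\alpha$.
Each ratio in this sum is at most $1$, so (i) gives
\[
\sum_k\frac{\omega^k(\alpha)^2}{\alpha}
=\int_0^1\#\{k:\omega^k(\alpha)>\sqrt{\alpha v}\}\,\mathrm{d}v
\le\int_0^1\min\Bigl\{K,\frac{9d}{v}\Bigr\}\,\mathrm{d}v\le10d\log T .
\]
Thus $\sum_kp^k\le40LJd\log T$. Apply Lemma~\ref{lem:conc}(b) to the indicators
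of $\{w^k>0\}$, with $u=\log(8H/\delta)\le L/2$. Outside an event of probability
at most $\delta/4$, the number of insertions at every step $h$ is at most
$\frac32\sum_kp^k+L\le S$.

\medskip\noindent\emph{(iii) Optimism.}
We first fix, for each $h$, a deterministic list of at most $M$ target sequences
$(U_i')_i$. Each $U_i':\cS\to[0,H]$ will be known before episode $i$ is played.

In the model-based setting the list is the single sequence $U_i'=V_{h+1}^i$. In
the model-free setting it consists of the constant sequences with value in a set
$\cW$. This set contains $0$ and all functions
$\max_a\min\{f(\cdot,a)+b(\cdot,a),H\}$, where $f$ lies in a smallest
$1/T$-cover of $\cF$ and $b$ is the bonus of a multiset formed by at most $S$
insertions of rounded points, each with integer weight at most $8T/\delta$. Then
$|\cW|\le M$. By (ii) and Lemma~\ref{lem:sample}, every bonus of the algorithm
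has this form. So in both settings, the targets $(U_i)_{i<k}$ of every
regression are uniformly within $1/T$ of a sequence on the list.

Write $\zeta_i(U)=U(s_{h+1}^i)-P_hU(s_h^i,a_h^i)$. Fix a listed sequence and a
difference $g_0$ of two members of a smallest $1/T$-cover of $\cF_h$. Given the
history before $s_{h+1}^i$ is drawn, $g_0(z^i)\zeta_i(U_i')$ has mean zero and
absolute value at most $H|g_0(z^i)|\le2H^2$. Apply Lemma~\ref{lem:conc}(a) with
$R=4H^2$ and $u=u_*$. Outside an event of probability at most $\delta/4$, for
all such choices and all $h$ and $k$,
\begin{equation}\label{eq:offset}
\sum_{i<k}\Bigl(g_0(z^i)\zeta_i(U_i')-\tfrac14g_0(z^i)^2\Bigr)\le4H^2u_* .
\end{equation}

Consider an episode $k$ in which the algorithm plans. Let $f^*\in\cF_h$ be
$r_h+P_hV_{h+1}^k$ in the model-free setting, and the function given by the true
kernel in the model-based setting. In both cases the regression labels are
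$f^*(z^i)+\zeta_i(U_i)$, and $f^*\circ\phi_h^k=r_h+P_hV_{h+1}^k$. Put
$g=\hat f_h^k-f^*$. Comparing the squared losses of $\hat f_h^k$ and $f^*$ gives
$\|g\|_{\cZ^k}^2\le2\sum_{i<k}g(z^i)\zeta_i(U_i)$. Therefore
\[
\tfrac14\|g\|_{\cZ^k}^2
\le\sum_{i<k}\Bigl(g(z^i)\zeta_i(U_i)-\tfrac14g(z^i)^2\Bigr)
\le4H^2u_*+8\le\frac{\beta}{64}.
\]
For the middle step, pass to a nearest $g_0$ and a nearest listed sequence, and
use \eqref{eq:offset}. This moves $g(z^i)$ and $\zeta_i(U_i)$ by at most $2/T$
each, and so moves each of the fewer than $K$ summands by at most $8H/T$. The
last step is \eqref{eq:beta}.

So $\|g\|_{\cZ^k}\le\sqrt\beta/4$, and Lemma~\ref{lem:sample} gives
$\|g\|_{\hZ^k}\le\sqrt\beta$. Hence $D^k(g)\le2\beta$ and $|g|\le b_h^k$ on all
of $\cX$. Consequently
\[
0\le r_h+P_hV_{h+1}^k\le(\hat f_h^k+b_h^k)\circ\phi_h^k
\le r_h+P_hV_{h+1}^k+2\,b_h^k\circ\phi_h^k .
\]
The truncation at $0$ is thus inactive, and the upper bound in (iii) follows.
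Moreover $Q_h^k\ge\min\{r_h+P_hV_{h+1}^k,H\}$, which gives $Q_h^k\ge Q_h^*$ by
backward induction on $h$. Between planning episodes none of $Q$, $V$, $\phi$
and $b$ changes, so (iii) holds for every $k$.
\end{proof}

\end{document}
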